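# Langevin Methods for Posterior Contraction and Bernstein–von Mises Theorems at Every Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We obtain posterior contraction rates (PCRs) and Bernstein–von Mises (BvM) theorems for logistic Gaussian process priors with no assumption on the sampling distribution, which may be discrete or singular. The method controls the drift of the Langevin equation instead of its solution, so it needs no lower bound on the Fisher information. Every Gaussian prior of full support on a compact sample space is uniformly consistent over all distributions. In the Hilbert norm dual to the Cameron–Martin norm, the rate is $n^{-1/2}$ under finite entropy, and at worst $\sqrt{\log n/n}$ for Hölder covariances. We prove a finite-sample Laplace-type approximation for every data set, and a necessary and sufficient condition for the BvM theorem. For Whittle–Matérn priors with covariance $(1-\Delta)^{-s}$, the BvM theorem for smooth functionals holds at every distribution when $s<5/2$, and fails at an explicit distribution when $s>5/2$.

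## 1 Introduction

A nonparametric Bayesian procedure is meant to work when little is known about the distribution of the data. Few priors are known to work when nothing is known. Freedman [13] and Fabius [11] showed that tail-free priors, such as the Dirichlet process, are consistent at every distribution, and Freedman showed that inconsistency is topologically generic. The Dirichlet process also satisfies a BvM theorem at every distribution [20, 15, 22]. These results rest on conjugacy.

Without conjugacy, the standard theory [26, 14] starts from the prior mass of Kullback–Leibler neighborhoods of the truth. For a prior on densities, these neighborhoods have no mass once the truth has an atom or charges a submanifold. The theory is then silent, even on whether the posterior recovers the mean of the data.

We study this question for the logistic Gaussian process of Leonard [19] and Lenk [18], one of the basic non-conjugate priors. We show that it shares the universal consistency of the Dirichlet process, and we determine when it shares the universal BvM theorem.

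### 1.1 Contributions and structure of the paper

Alberola Boloix and Casado Telletxea [2], building on Mou et al. [21], represent the posterior as the invariant measure of a Langevin stochastic partial differential equation (SPDE). Under strong concavity they obtain root-$n$ PCRs in a Hilbert norm. They also give a Laplace approximation when contraction is faster than $n^{-1/4}$. They point out that compact information operators violate their curvature assumptions.

The information operator of the logistic model is compact. However, the likelihood part of the Langevin drift is the kernel mean embedding of the difference between the empirical and fitted distributions. Its moments can be bounded using concavity alone. This observation leads to the following results.

1. **Contraction at every distribution** (Section 3). The posterior contracts uniformly over all distributions, and we identify its radius up to $O(n^{-1/2})$.
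2. **Gaussian approximation for every data set** (Section 4). The error bound depends only on the prior and has no $n^{-1/4}$ threshold. It yields a BvM theorem at every distribution with a deterministic shift, and an exact criterion for that shift to vanish.
3. **A sharp threshold** (Section 5). A fixed Whittle–Matérn prior of order $s<5/2$ satisfies the classical BvM theorem uniformly over all data sets. For $s>5/2$ the theorem can fail for the mean of a trigonometric polynomial.

Section 2 contains the background. Proofs are in Appendix A, and two results on Sobolev spaces are in Appendix B.

### 1.2 Related work

Consistency of logistic Gaussian process priors was proved in [29], and Hellinger rates in [31], for densities in the Kullback–Leibler support. BvM theorems for densities and their functionals appear in [23, 5, 6]. For regular positive densities, the one-dimensional marginals of Theorem 4.2 are within the scope of the change-of-measure method of [6]. The Wasserstein approach of [9, 8] avoids tests, but assumes a regular true natural parameter. Laplace-type approximations are available in stronger distances than ours [27, 16], under conditions on the truth, or on the local third derivatives and effective dimension. To our knowledge, no earlier PCR or BvM theorem for these priors covers singular distributions.

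Several tools come from elsewhere. Rosa [24] derives semiparametric BvM bounds by integrating by parts under the posterior. The maximum a posteriori (MAP) estimator is the penalized likelihood estimator of [19, 28], and its maximum entropy dual is well known [3]. Theorem 4.1 uses the Newton–Langevin diffusion of [7] and is related to Stein kernel bounds [17, 12]. Theorem 5.1 uses Widman's hole-filling argument [32] and smooth truncation, which goes back to Maz'ya (see [1, Chapter 3]).

## 2 Background

### 2.1 The logistic Gaussian process prior

Let $\mathcal X$ be a compact metric space and $\mathcal P(\mathcal X)$ the set of its Borel probability measures. We write $\rho f=\int f\,d\rho$. Fix $\lambda\in\mathcal P(\mathcal X)$ and a centered Gaussian measure $\mu$ on $C(\mathcal X)$, with covariance kernel $k$ and Cameron–Martin space $(\mathcal H_Q,\langle\cdot,\cdot\rangle,\|\cdot\|)$. Our only standing assumption is the following.

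**(A)** *(Full support.)* The measure $\lambda$ charges every nonempty open set, and $\mathcal H_Q+\mathbb R$ is dense in $C(\mathcal X)$.

Put $k_x=k(\cdot,x)$ and $\kappa=\sup_x\|k_x\|$. The map $x\mapsto k_x$ is continuous into $\mathcal H_Q$. For a finite signed measure $\rho$, define
$$Q\rho=\int k_x\,d\rho(x),\qquad \|\rho\|_Q=\|Q\rho\|=\sup_{\|h\|\le1}\rho h .$$
This Hilbert norm is the maximum mean discrepancy of the prior covariance. By (A) and compactness, it metrizes weak convergence on $\mathcal P(\mathcal X)$. For $P\in\mathcal P(\mathcal X)$, let $\Sigma_P$ be the covariance operator of $k_X$ when $X\sim P$. Thus $\langle h,\Sigma_Ph\rangle=\operatorname{Var}_P(h)$ and $\operatorname{tr}\Sigma_P\le\kappa^2$.

The model is
$$dP_\theta=e^{\theta-\Lambda(\theta)}\,d\lambda,\qquad \Lambda(\theta)=\log\int e^\theta\,d\lambda .$$
Given data $X^n=(X_1,\dots,X_n)$ with empirical measure $\mathbb P_n$, the posterior is
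$$d\Pi(\theta\mid X^n)\propto e^{nF_n(\theta)}\,d\mu(\theta),\qquad F_n(\theta)=\mathbb P_n\theta-\Lambda(\theta).$$

Let $\underline\lambda(r)=\inf_x\lambda(B(x,r))>0$ and $\omega(r)=\sup_{\operatorname{dist}(x,y)\le r}\|k_x-k_y\|$. Explicit rates use one more condition.

**(H)** *(Hölder covariance.)* There are $a,C>0$ such that $\omega(r)\le Cr^a$ and $\underline\lambda(r)\ge r^C/C$ for $r\le1$.

Brownian, Matérn and squared exponential priors on a cube, with Lebesgue measure, satisfy (A) and (H).

### 2.2 The Langevin equation and its drift

In this model, the SPDE of [2] takes the form
$$d\theta_t=\Big[-\frac{\theta_t}{n}+Q(\mathbb P_n-P_{\theta_t})\Big]dt+\sqrt{\frac2n}\,dW^Q_t .$$
We only use its finite-dimensional projections. We first describe the zero of the drift.

For $P\in\mathcal P(\mathcal X)$ and $t>0$, let
$$\mathcal E_t(P)=\max_{\theta\in\mathcal H_Q}\Big\{P\theta-\Lambda(\theta)-\frac{\|\theta\|^2}{2t}\Big\}.\tag{1}$$
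By strong concavity there is a unique maximizer $\theta_t(P)$. Put $\nu_t(P)=P_{\theta_t(P)}$. The first-order condition reads
$$b_t(P):=\frac{\theta_t(P)}{\sqrt t}=\sqrt t\,Q\big(P-\nu_t(P)\big).\tag{2}$$
The MAP estimator is $\hat\theta_n=\theta_n(\mathbb P_n)$, and we write $\hat\nu_n=\nu_n(\mathbb P_n)$. The next result shows that $\mathcal E_t(P)$ is a regularized entropy, finite for every $P$.

**Proposition 2.1.** *Let $P,P'\in\mathcal P(\mathcal X)$ and $t>0$.*

*(i) We have $\mathcal E_t(P)=\min_{\nu\in\mathcal P(\mathcal X)}\{D_{KL}(\nu\|\lambda)+\frac t2\|P-\nu\|_Q^2\}$. Moreover, at $P$,*
$$2(\mathcal E_{2t}-\mathcal E_t)\le\|b_t\|^2\le\min\{2\mathcal E_t,\ 4(\mathcal E_t-\mathcal E_{t/2})\}.$$

*(ii) We have $\mathcal E_t(P)\le D_{KL}(P\|\lambda)$ and*
$$\mathcal E_t(P)\le\bar{\mathcal E}_t:=\inf_{r>0}\Big\{\log\frac1{\underline\lambda(r)}+\frac t2\,\omega(r)^2\Big\}.$$
*As $t\to\infty$, $\bar{\mathcal E}_t=o(t)$. Under (H), $\bar{\mathcal E}_t=O(\log t)$.*

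*(iii) If $z=\sqrt t\,Q(P'-P)$ and $\beta=b_t(P')-b_t(P)$, then $\|\beta\|^2\le\langle\beta,z\rangle$. In particular, $\|\nu_t(P')-\nu_t(P)\|_Q\le\|P'-P\|_Q$.*

## 3 Posterior contraction rates (PCRs)

### 3.1 Contraction for every data set

The first theorem involves no sampling model.

**Theorem 3.1.** *For all integers $n,q\ge1$ and every $X^n\in\mathcal X^n$,*
$$\mathbb E_{\Pi(\cdot\mid X^n)}\|P_\theta-\hat\nu_n\|_Q^{2q}\le(2q-1)!!\,\Big(\frac{\kappa^2}{n}\Big)^q .$$
*Consequently, for every $\delta\in(0,1)$,*
$$\Pi\Big(\|P_\theta-\mathbb P_n\|_Q>\sqrt{\tfrac{2\bar{\mathcal E}_n}{n}}+\kappa\sqrt{\tfrac{2\log(2/\delta)}{n}}\ \Big|\ X^n\Big)\le\delta .$$

Since $\bar{\mathcal E}_n=o(n)$, the posterior is weakly consistent along every sequence of observations whose empirical measures converge. This covers independent or stationary ergodic sampling from any distribution.

### 3.2 The rate at every distribution

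**Theorem 3.2.** *Let $X_1,\dots,X_n$ be i.i.d. from any $P^*\in\mathcal P(\mathcal X)$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$\Pi\Big(\Big|\,\|P_\theta-P^*\|_Q-\frac{\|b_n(P^*)\|}{\sqrt n}\Big|>5\kappa\sqrt{\frac{\log(2/\delta)}{n}}\ \Big|\ X^n\Big)\le\delta .$$
*Here $\|b_n(P^*)\|^2\le2\min\{D_{KL}(P^*\|\lambda),\bar{\mathcal E}_n\}$.*

The rate is therefore $n^{-1/2}$ at every density of finite entropy, whatever the smoothness of the prior. Under (H) it is at most $\sqrt{\log n/n}$, uniformly over $\mathcal P(\mathcal X)$. No procedure improves uniformly on $n^{-1/2}$, because $\|\cdot\|_Q$ controls the error in estimating a mean.

## 4 Laplace-type approximation

### 4.1 A finite-sample bound

Let $W_2$ be the quadratic Wasserstein distance on $\mathcal H_Q$. Define
$$w_m=\inf_{\dim V\le m}\ \sup_{x\in\mathcal X}\operatorname{dist}(k_x,V),\qquad \varepsilon_n^2=\inf_{m\ge0}\Big\{\frac mn+w_m^2\Big\},$$
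where $V$ ranges over subspaces of $\mathcal H_Q$. Since $\{k_x\}$ is compact, $\varepsilon_n\to0$ for every prior under consideration.

**Theorem 4.1 (Laplace-type approximation for every data set).** *For every $n\ge1$ and every $X^n\in\mathcal X^n$,*
$$W_2\Big(\mathcal L\big(\sqrt n\,Q(P_\theta-\hat\nu_n)\mid X^n\big),\ \mathcal N(0,\Sigma_{\hat\nu_n})\Big)\le(3+2\kappa)\,\varepsilon_n .$$

**Remark 1.** Let $\sigma_j$ be the eigenvalues of $\Sigma=\Sigma_{\hat\nu_n}$. The usual Laplace approximation of $\theta$, pushed through the linearization of $\theta\mapsto\sqrt n\,QP_\theta$, has covariance $n\Sigma^2(I+n\Sigma)^{-1}$. After centering, its squared $W_2$ distance from $\mathcal N(0,\Sigma)$ is at most $\sum_j\sigma_j/(1+n\sigma_j)\le\varepsilon_n^2$. So it obeys the same bound with constant $4+2\kappa$.

### 4.2 The Bernstein–von Mises theorem

The classical statement centers the posterior at the efficient estimator $\mathbb P_n$. We say that *the BvM theorem holds at $P^*$* if $\mathcal L(\sqrt n\,Q(P_\theta-\mathbb P_n)\mid X^n)$ converges weakly on $\mathcal H_Q$ to $\mathcal N(0,\Sigma_{P^*})$, in probability.

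**Theorem 4.2 (Gaussian limit at every distribution).** *For i.i.d. data from any $P^*\in\mathcal P(\mathcal X)$,*
$$W_2\Big(\mathcal L\big(\sqrt n\,Q(P_\theta-\mathbb P_n)\mid X^n\big),\ \mathcal N\big(-b_n(P^*),\Sigma_{P^*}\big)\Big)\longrightarrow0$$
*in probability. The BvM theorem holds at $P^*$ if and only if*
$$\mathcal E_{2n}(P^*)-\mathcal E_n(P^*)\longrightarrow0 .\tag{3}$$
*In particular, it holds whenever $D_{KL}(P^*\|\lambda)<\infty$.*

**Remark 2.** Let $g\in\mathcal H_Q$ with $\operatorname{Var}_{P^*}(g)>0$. By Theorem 4.2 and the central limit theorem, equal-tailed credible intervals for $P^*g$ have asymptotically nominal coverage exactly when $\langle b_n(P^*),g\rangle\to0$.

## 5 Example: Whittle–Matérn priors

Condition (3) can fail at singular distributions. The shift may nevertheless escape to high frequencies, where smooth functionals do not detect it. Whether this always happens depends on the order of the prior.

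Let $\mathcal X=\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with Lebesgue measure $\lambda$, and let
$$Q=(1-\Delta)^{-s},\qquad s>d/2 .$$
Then $\mathcal H_Q=H^s$ and $\|\cdot\|_Q=\|\cdot\|_{H^{-s}}$, and (A) and (H) hold. The Matérn smoothness is $\alpha=s-d/2$, and Fourier truncation gives $\varepsilon_n\lesssim n^{-\alpha/(2\alpha+d)}$.

Let $\mathbb G_P$ be the law on $H^{-s}$ of the $P$-Brownian bridge. Its image under $Q$ is $\mathcal N(0,\Sigma_P)$. Let $W_2^{(\sigma)}$ be the Wasserstein distance on $H^{-\sigma}$. Finally, let $P^\dagger$ be the uniform distribution on $\{x:x_1\in\{0,\frac12\}\}$.

**Theorem 5.1 (The threshold $5/2$).**

*(i) If $s<5/2$, then for every $\sigma>s$,*
$$\sup_{X^n\in\mathcal X^n}W_2^{(\sigma)}\Big(\mathcal L\big(\sqrt n\,(P_\theta-\mathbb P_n)\mid X^n\big),\ \mathbb G_{\mathbb P_n}\Big)\longrightarrow0 .$$
*Hence, for i.i.d. data from any $P^*$, the posterior law of $\sqrt n(P_\theta-\mathbb P_n)$ converges almost surely to $\mathbb G_{P^*}$ in $H^{-\sigma}$.*

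*(ii) If $s>5/2$, let $P^*=P^\dagger$ and $g(x)=\cos2\pi x_1+\cos4\pi x_1$, so that $\operatorname{Var}_{P^*}(g)=1$. There is $c_s>0$ such that the posterior law of $\sqrt n(P_\theta-\mathbb P_n)g$ converges to $\mathcal N(-c_s,1)$ in probability.*

*(iii) For every $s>d/2$, the BvM theorem in $H^{-s}$ fails at $P^\dagger$. The condition $\sigma>s$ in (i) is therefore sharp.*

Part (i) covers the periodic exponential covariance for $d\le3$, the Matérn-$3/2$ covariance for $d=1$, and Whittle's field for $d=2$. These priors charge only positive continuous densities, yet they have the same BvM limit as the Dirichlet process at every distribution. Part (ii) covers the Matérn-$5/2$ covariance in every dimension, and every Matérn covariance when $d\ge5$.

## 6 Conclusions and future work

Controlling the Langevin drift gives PCRs and Gaussian approximations in a model with compact Fisher information, at distributions outside the reach of prior mass arguments. To first order, the prior affects the posterior of $P_\theta$ only through the deterministic vector $b_n(P^*)$.

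We have not settled the endpoint $s=5/2$, nor whether the logarithm in the uniform rate can be removed for Matérn priors. The results concern $P_\theta$ rather than $\theta$, which need not converge when $P^*$ is singular. The proofs use concavity of the log-likelihood, so the nonlinear PDE models listed in [2] require further ideas.

## References

[1] Adams, D. R. and Hedberg, L. I. (1996). *Function Spaces and Potential Theory*. Springer.

[2] Alberola Boloix, E. and Casado Telletxea, I. (2026). SPDE methods for nonparametric Bayesian posterior contraction and Laplace approximation. arXiv preprint.

[3] Altun, Y. and Smola, A. (2006). Unifying divergence minimization and statistical inference via convex duality. *COLT*.

[4] Bogachev, V. I. (1998). *Gaussian Measures*. AMS.

[5] Castillo, I. and Nickl, R. (2014). On the Bernstein–von Mises phenomenon for nonparametric Bayes procedures. *Ann. Statist.* 42.

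[6] Castillo, I. and Rousseau, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.* 43.

[7] Chewi, S., Le Gouic, T., Lu, C., Maunu, T., Rigollet, P. and Stromme, A. (2020). Exponential ergodicity of mirror-Langevin diffusions. *NeurIPS*.

[8] Dolera, E., Favaro, S. and Giordano, M. (2026). Posterior contraction rates in Sobolev norms and Bayesian derivative estimation for infinite-dimensional exponential families. arXiv:2608.11130.

[9] Dolera, E., Favaro, S. and Mainini, E. (2024). Strong posterior contraction rates via Wasserstein dynamics. *Probab. Theory Related Fields* 189.

[10] Ethier, S. N. and Kurtz, T. G. (1986). *Markov Processes: Characterization and Convergence*. Wiley.

[11] Fabius, J. (1964). Asymptotic behavior of Bayes' estimates. *Ann. Math. Statist.* 35.

[12] Fathi, M. (2019). Stein kernels and moment maps. *Ann. Probab.* 47.

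[13] Freedman, D. A. (1963, 1965). On the asymptotic behavior of Bayes' estimates in the discrete case, I and II. *Ann. Math. Statist.* 34 and 36.

[14] Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* 28.

[15] James, L. F. (2008). Large sample asymptotics for the two-parameter Poisson–Dirichlet process. *IMS Collections* 3.

[16] Katsevich, A. and Spokoiny, V. (2025). A unified theory of the high-dimensional Laplace approximation with application to Bayesian inverse problems. arXiv:2509.07952.

[17] Ledoux, M., Nourdin, I. and Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.* 25.

[18] Lenk, P. J. (1988). The logistic normal distribution for Bayesian, nonparametric, predictive densities. *J. Amer. Statist. Assoc.* 83.

[19] Leonard, T. (1978). Density estimation, stochastic processes and prior information. *J. Roy. Statist. Soc. B* 40.

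[20] Lo, A. Y. (1983). Weak convergence for Dirichlet processes. *Sankhyā A* 45.

[21] Mou, W., Ho, N., Wainwright, M. J., Bartlett, P. L. and Jordan, M. I. (2024). A diffusion process perspective on posterior contraction rates for parameters. *SIAM J. Math. Data Sci.* 6.

[22] Ray, K. and van der Vaart, A. W. (2021). On the Bernstein–von Mises theorem for the Dirichlet process. *Electron. J. Stat.* 15.

[23] Rivoirard, V. and Rousseau, J. (2012). Bernstein–von Mises theorem for linear functionals of the density. *Ann. Statist.* 40.

[24] Rosa, P. (2026). Semiparametric Bernstein–von Mises theorems from Stein's method. arXiv:2609.37939.

[25] Runst, T. and Sickel, W. (1996). *Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations*. De Gruyter.

[26] Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4.

[27] Shang, Z. and Cheng, G. (2018). Gaussian approximation of general nonparametric posterior distributions. *Inf. Inference* 7.

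[28] Silverman, B. W. (1982). On the estimation of a probability density function by the maximum penalized likelihood method. *Ann. Statist.* 10.

[29] Tokdar, S. T. and Ghosh, J. K. (2007). Posterior consistency of logistic Gaussian process priors in density estimation. *J. Statist. Plann. Inference* 137.

[30] Triebel, H. (1992). *Theory of Function Spaces II*. Birkhäuser.

[31] van der Vaart, A. W. and van Zanten, J. H. (2008). Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.* 36.

[32] Widman, K.-O. (1971). Hölder continuity of solutions of elliptic systems. *Manuscripta Math.* 5.

## Appendix A: Proofs

### Proof of Proposition 2.1

(i) The Gibbs inequality $\Lambda(\theta)\ge\nu\theta-D_{KL}(\nu\|\lambda)$ gives
$$P\theta-\Lambda(\theta)-\frac{\|\theta\|^2}{2t}\le D_{KL}(\nu\|\lambda)+(P-\nu)\theta-\frac{\|\theta\|^2}{2t}\le D_{KL}(\nu\|\lambda)+\frac t2\|P-\nu\|_Q^2 .$$
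By (2), both inequalities are equalities at $(\theta_t,\nu_t)$. This proves the dual formula and shows that $\|b_t\|^2\le2\mathcal E_t$. Using $\nu_t$ as a competitor at $t'$ gives
$$\mathcal E_{t'}\le\mathcal E_t+\frac{t'-t}{2t}\|b_t\|^2 .$$
The remaining bounds follow by taking $t'=2t$ and $t'=t/2$.

(ii) For the first bound, take $\nu=P$. For the second, take $\nu=\int\lambda(\cdot\mid B(x,r))\,dP(x)$. Its density is at most $1/\underline\lambda(r)$, and $\|P-\nu\|_Q\le\omega(r)$. Since $\omega(r)\to0$ as $r\to0$, we get $\bar{\mathcal E}_t=o(t)$. Under (H), take $r=t^{-1/(2a)}$.

(iii) Write $\nu=\nu_t(P)$ and $\nu'=\nu_t(P')$. By (2), $\sqrt t\,Q(\nu'-\nu)=z-\beta$. Hence
$$\langle\beta,z-\beta\rangle=(\nu'-\nu)\big(\theta_t(P')-\theta_t(P)\big)=D_{KL}(\nu'\|\nu)+D_{KL}(\nu\|\nu')\ge0 .$$
Expanding the square then gives $\|z-\beta\|\le\|z\|$. ∎

### Reduction to finite dimensions

Fix the data and put $\nu=\hat\nu_n$. For $u\in C(\mathcal X)$, let $\nu_u\propto e^u\nu$, and define
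$$K(u)=\log\int e^u\,d\nu-\nu u\ge0,\qquad \xi(u)=\sqrt n\,Q(\nu_u-\nu).$$
By (2), $\hat\theta_n=nQ(\mathbb P_n-\nu)$. The Cameron–Martin density for the substitution $\theta=\hat\theta_n+u$ is therefore proportional to $e^{-n(\mathbb P_n-\nu)u}$. The terms in $\mathbb P_n$ cancel, and the posterior law of $u$ is
$$\pi\propto e^{-nK}\mu .$$
Theorems 3.1 and 4.1 concern the law of $\xi$ under $\pi$.

Let $(e_j)$ be an orthonormal basis of $\mathcal H_Q$, and let $R_N$ be the projection onto its first $N$ vectors. For i.i.d. standard normal $g_j$, the series $\sum_jg_je_j$ converges almost surely in $C(\mathcal X)$ and has law $\mu$ [4, Section 3.5]. Since $e^{-nK}$ is bounded and continuous, the measures $\pi_N\propto e^{-nK}\mathcal N(0,R_N)$ converge weakly to $\pi$.

The map $\xi$ is bounded and continuous. Also $R_N\xi\to\xi$ uniformly, by compactness of $\{k_x\}$. Thus the law of $R_N\xi$ under $\pi_N$ converges to that of $\xi$ under $\pi$, in $W_2$ and in all moments. Likewise $\mathcal N(0,R_N\Sigma_\nu R_N)\to\mathcal N(0,\Sigma_\nu)$ in $W_2$.

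We may therefore replace $\mathcal H_Q$ by $\mathbb R^N$ and $k_x$ by $\phi(x)=R_Nk_x$. This does not increase $\kappa$ or $w_m$. In this setting $\pi\propto e^{-U}$ with $U(u)=|u|^2/2+nK(u)$. Writing $\Sigma_u=\operatorname{Cov}_{\nu_u}(\phi)$, we have
$$\nabla U=u+\sqrt n\,\xi,\qquad\nabla\xi=\sqrt n\,\Sigma_u,\qquad\frac{\langle u,\xi\rangle}{\sqrt n}=D(u):=D_{KL}(\nu_u\|\nu)+D_{KL}(\nu\|\nu_u).$$
Reversibility of the Langevin diffusion is the integration by parts formula
$$\mathbb E_\pi\langle v,\nabla U\rangle=\mathbb E_\pi\operatorname{div}v .\tag{4}$$
It holds for all $C^1$ vector fields $v$ that grow at most polynomially together with their derivatives.

### Proof of Theorem 3.1

Apply (4) to $v=|\xi|^{2q-2}\xi$. Since $D\ge0$ and $\operatorname{tr}\Sigma_u\le\kappa^2$,
$$\langle v,\nabla U\rangle\ge\sqrt n\,|\xi|^{2q},\qquad\operatorname{div}v\le\sqrt n\,(2q-1)\kappa^2|\xi|^{2q-2}.$$
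Thus $\mathbb E|\xi|^{2q}\le(2q-1)\kappa^2\,\mathbb E|\xi|^{2q-2}$, and the moment bound follows by induction.

Summing the series gives $\mathbb E\cosh(a\|\xi\|)\le e^{a^2\kappa^2/2}$ for all $a$. By Markov's inequality,
$$\Pi\big(\sqrt n\,\|P_\theta-\hat\nu_n\|_Q>\kappa\sqrt{2\log(2/\delta)}\mid X^n\big)\le\delta .\tag{5}$$
Finally, $n\|\hat\nu_n-\mathbb P_n\|_Q^2\le2\bar{\mathcal E}_n$ by (2) and Proposition 2.1. ∎

### Proof of Theorem 3.2

We have $\mathbb E\|\mathbb P_n-P^*\|_Q\le\kappa/\sqrt n$. Changing one observation changes this norm by at most $2\kappa/n$. By Proposition 2.1(iii) and McDiarmid's inequality, with probability at least $1-\delta$,
$$\|\hat\nu_n-\nu_n(P^*)\|_Q\le\|\mathbb P_n-P^*\|_Q\le\frac{\kappa\big(1+\sqrt{2\log(1/\delta)}\big)}{\sqrt n}.$$
Combine this with (5), the identity $\|\nu_n(P^*)-P^*\|_Q=\|b_n(P^*)\|/\sqrt n$, and the triangle inequality. The bound on $\|b_n(P^*)\|$ is in Proposition 2.1. ∎

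### Proof of Theorem 4.1

Fix $m$ and $w>w_m$. Choose an orthogonal projection $R$ of rank at most $m$ such that $\sup_x|R^\perp\phi(x)|\le w$, where $R^\perp=I-R$. Put $\varepsilon^2=m/n+w^2$.

*Step 1: an energy identity.* Applying (4) to $v=Ru/n+R^\perp\xi/\sqrt n$ gives
$$\mathbb E\Big[\frac{|Ru|^2}{n}+D(u)+|R^\perp\xi|^2\Big]=\frac{\operatorname{tr}R}{n}+\mathbb E\operatorname{tr}(R^\perp\Sigma_u)\le\varepsilon^2.\tag{6}$$

*Step 2: a square root of the information.* Let $p_u=d\nu_u/d\nu$. Define $A_u:L^2(\nu)\to\mathbb R^N$ by
$$A_uf=\int(\phi-\nu_u\phi)\sqrt{p_u}\,f\,d\nu .$$
Then $A_uA_u^*=\Sigma_u$. The derivative of $u\mapsto A_u$ is bounded in Hilbert–Schmidt norm, because $\phi$ is bounded.

Put $h=\|\sqrt{p_u}-1\|_{L^2(\nu)}$. The inequality $(y-1)\log y\ge4(\sqrt y-1)^2$ gives $2h\le\sqrt{D(u)}$. Also $|\nu_u\phi-\nu\phi|\le\kappa\|p_u-1\|_{L^1(\nu)}\le2\kappa h$. Therefore
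$$\|A_u-A_0\|_{HS}\le2\kappa h+|\nu_u\phi-\nu\phi|\le2\kappa\sqrt{D(u)}.\tag{7}$$

*Step 3: a diffusion for the drift.* Let $Y=\nabla U(u)/\sqrt n=\xi+u/\sqrt n$. Since $\nabla^2U\succeq I$, the map $u\mapsto Y$ is a diffeomorphism of $\mathbb R^N$ with Lipschitz inverse. Writing $u_t$ for the preimage of $Y_t$, consider
$$dY_t=-Y_t\,dt+\sqrt{2/n}\,dB_t+\sqrt2\,A_{u_t}\,dW_t,\qquad d\zeta_t=-\zeta_t\,dt+\sqrt2\,A_0\,dW_t .$$
Here $B$ is a Brownian motion in $\mathbb R^N$, and $W$ is an independent cylindrical Wiener process on $L^2(\nu)$.

The first equation is uniformly elliptic with Lipschitz coefficients, so its martingale problem is well posed. Its generator is
$$Lf=-y\cdot\nabla f+\operatorname{tr}\big((I/n+\Sigma_u)\nabla^2f\big).$$
For $f\in C_c^\infty$, formula (4) with $v=(\nabla f)(Y)/\sqrt n$ says that $\mathbb E_\pi Lf(Y)=0$. By Echeverría's theorem [10, Theorem 4.9.17], a probability measure that annihilates $Lf$ for all such $f$ is stationary. We start $Y_t$ from the law of $Y$ under $\pi$, and $\zeta_t$ from $\mathcal N(0,\Sigma_0)$. Then $u_t\sim\pi$ and $\zeta_t\sim\mathcal N(0,\Sigma_0)$ for every $t$.

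*Step 4: coupling.* Variation of constants, Itô's isometry, (6) and (7) give
$$\limsup_{t\to\infty}\mathbb E|R(Y_t-\zeta_t)|^2\le\frac mn+\mathbb E_\pi\|A_u-A_0\|_{HS}^2\le(1+4\kappa^2)\varepsilon^2 .$$
Now write
$$\xi(u_t)-\zeta_t=R(Y_t-\zeta_t)+\Big(R^\perp\xi(u_t)-\frac{Ru_t}{\sqrt n}\Big)-R^\perp\zeta_t .$$
The second term has $L^2$ norm at most $\varepsilon$, by (6). The third has $L^2$ norm at most $w\le\varepsilon$. Letting $t\to\infty$ gives $W_2\le(3+2\kappa)\varepsilon$. It remains to optimize over $w$ and $m$. ∎

### Proof of Theorem 4.2

*Step 1: the covariance.* Let $(X,X')$ be a coupling of $P$ and $P'$. The centered Gaussian pair with the covariance of $(k_X,k_{X'})$ shows that
$$W_2^2\big(\mathcal N(0,\Sigma_P),\mathcal N(0,\Sigma_{P'})\big)\le\mathbb E\|k_X-k_{X'}\|^2.\tag{8}$$
By Skorokhod's representation, $P\mapsto\mathcal N(0,\Sigma_P)$ is continuous on the compact space $\mathcal P(\mathcal X)$, hence uniformly continuous.

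By Proposition 2.1, $\hat\nu_n\to P^*$ weakly almost surely. Moreover, $\sqrt n\,Q(P_\theta-\mathbb P_n)=\xi-b_n(\mathbb P_n)$. By Theorem 4.1, the first assertion reduces to showing that
$$\beta_n:=b_n(\mathbb P_n)-b_n(P^*)\to0\quad\text{in probability.}$$

*Step 2: the shift is deterministic.* Let $S=\operatorname{supp}P^*$ and $z_n=\sqrt n\,Q(\mathbb P_n-P^*)$. The sequence $z_n$ is tight, by the central limit theorem in Hilbert space. It therefore suffices to prove $\beta_n\to0$ for any deterministic sequence of samples from $S$ along which $z_n$ stays in a compact set.

By Proposition 2.1(iii), $\|\beta_n\|\le\|z_n\|$. Along a further subsequence of any subsequence, $z_n$ converges in norm and $\beta_n\rightharpoonup\beta$. Then $\beta_n\to\beta$ uniformly on $\mathcal X$, by compactness of $\{k_x\}$. Both $\hat\nu_n$ and $\nu_n^*:=\nu_n(P^*)$ converge weakly to $P^*$, and
$$\hat\nu_n\propto e^{\sqrt n\,\beta_n}\,\nu_n^* .$$

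Suppose $\beta$ is not constant on $S$. Then there are open sets $O,O'$ of positive $P^*$-measure with $\inf_O\beta>\sup_{O'}\beta$. For some $c>0$ and all large $n$,
$$\hat\nu_n(O')\le\frac{e^{-c\sqrt n}}{\nu_n^*(O)}\longrightarrow0 .$$
This contradicts $\liminf\hat\nu_n(O')\ge P^*(O')>0$.

Hence $\beta$ is constant on $S$, so $\langle\beta,z_n\rangle=\sqrt n(\mathbb P_n-P^*)\beta=0$. Proposition 2.1(iii) now gives $\|\beta_n\|^2\le\langle\beta_n-\beta,z_n\rangle\to0$.

*Step 3: the criterion.* The translates $\mathcal N(-b_n,\Sigma_{P^*})$ converge weakly to $\mathcal N(0,\Sigma_{P^*})$ if and only if $\|b_n\|\to0$. By Proposition 2.1(i), this implies (3). Conversely, let $m=\lfloor n/2\rfloor$ with $n\ge2$. Since $\mathcal E_t$ is nondecreasing in $t$, we have $\|b_n\|^2\le4(\mathcal E_{4m}-\mathcal E_m)$, which tends to zero under (3). Under finite entropy, $\mathcal E_t(P^*)$ is bounded and nondecreasing, so (3) holds. ∎

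### Proof of Theorem 5.1(i)

We will show that, for some $\eta>0$ and all $t\ge2$,
$$\sup_{P\in\mathcal P(\mathbb T^d)}\|\theta_t(P)\|_\infty\lesssim t^{1/2-\eta}.\tag{9}$$
Constants depend only on $s$ and $d$.

To see that (9) suffices, assume without loss of generality that $s<\sigma\le2s$. Proposition 2.1 gives $\|\theta_t(P)\|_{H^s}^2\lesssim t\log t$. By (2) and interpolation between $L^2$ and $H^s$,
$$\sqrt n\,\|\mathbb P_n-\hat\nu_n\|_{H^{-\sigma}}=n^{-1/2}\|\hat\theta_n\|_{H^{2s-\sigma}}\lesssim n^{-\eta(\sigma-s)/s}\sqrt{\log n}.$$
The claim then follows from Theorem 4.1 and the uniform continuity noted after (8).

*Step 1: a one-sided inequality.* We may assume that $t$ is large. Write $\theta=\theta_t(P)$, $\nu=\nu_t(P)$ and $u=\max\theta-\theta\ge0$. Define
$$[f,g]=\langle f,g\rangle_{H^s}-\lambda f\cdot\lambda g,\qquad[f]=[f,f]^{1/2}.$$
This is the $H^s$ inner product with the zero frequency removed. Since $s>d/2$, we have $\|f\|_\infty\lesssim\|f\|_{H^s}\lesssim[f]$ whenever $f$ vanishes at some point.

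By (2), $\langle\theta,f\rangle_{H^s}=t(P-\nu)f$ for all $f\in H^s$. Taking $f=1$ gives $\lambda\theta=0$, so $\|\theta\|_\infty\le\|u\|_\infty$.

By Sobolev embedding, $\theta$ is Hölder continuous with constant $O(t)$. So $u\le1$ on a ball of volume at least $t^{-C}$, and $d\nu/d\lambda\lesssim t^Ce^{-u}$. Since $P\ge0$, it follows that
$$[u,f]=t(\nu-P)f\lesssim t^{C+1}\int e^{-u}f\,d\lambda\qquad\text{for all }0\le f\in H^s.\tag{10}$$

*Step 2: decomposition by levels.* Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Put
$$G(y)=\int_0^y\big(\chi(z)-\chi(z/2)\big)\,dz .$$
Then $G$ is nondecreasing, vanishes on $[0,1]$, and equals a constant $g_0\le2$ on $[4,\infty)$. For integers $j$ and $J$, set
$$u_j=2^jG(2^{-j}u),\qquad U_J=\sum_{j\ge J}u_j=\int_0^u\chi(2^{-J}z)\,dz,\qquad a_j=[u_j],\qquad S_J=\sum_{j\ge J}a_j^2 .$$
These sums have finitely many nonzero terms.

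The function $U_J+g_02^J$ equals $u$ where $u\ge2^{J+1}$, and is at most $2^{J+1}$ elsewhere. Hence, for any choice of signs,
$$\sum_{j>J}\pm u_j=f(U_J),\qquad f(y)=\sum_{j>J}\pm2^jG\big(2^{-j}(y+g_02^J)\big).$$
Here $f(0)=0$ and $|f^{(l)}(y)|\le C_ly^{1-l}$ for $l\ge1$, uniformly in $J$ and the signs. Apply Lemma B.2 to $U_J$ and average the squared bound over independent signs. The same argument applies with $u$ in place of $U_J$, using $f(y)=\sum_{j\ge J}\pm2^jG(2^{-j}y)$. We obtain
$$S_{J+1}\lesssim[U_J]^2,\qquad\sup_JS_J\lesssim[u]^2\lesssim t\log t.\tag{11}$$
This is the only step that uses $s<5/2$.

*Step 3: interaction between levels.* Let $\ell_i=g_02^i-u_i\ge0$ and $L_J=\sum_{i<J}\ell_i$. Then $[\ell_i]=a_i$ and $u=U_J+g_02^J-L_J$. Consequently,
$$[U_J]^2=[u,U_J]+[L_J,U_J].$$
We have $0\le U_J\le u\,\mathbf 1_{\{u\ge2^J\}}$. By (10), there is $J_0$ with $2^{J_0}\asymp\log t$ such that $[u,U_J]\le1$ for all $J\ge J_0$.

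Now fix $j\ge J$. The function $\ell_{j-3}$ is supported in $\{u\le2^{j-1}\}$, while $u_j$ is supported in $\{u\ge2^j\}$. Since $2^{-i}\ell_i$ is nondecreasing in $i$,
$$0\le\sum_{i<J,\ i\le j-3}\ell_i\le2^{J-j+3}\,\ell_{j-3}.$$
By Lemma B.1, this part of $L_J$ contributes $O(2^{J-j}a_{j-3}a_j)$ to $[L_J,u_j]$. Every remaining pair $(i,j)$ satisfies $J-2\le i<J\le j\le J+1$, and contributes at most $a_ia_j$. Summing over $j$ gives
$$[U_J]^2\lesssim1+\sum_{j\ge J-3}2^{J-j}a_j^2,\qquad J\ge J_0.\tag{12}$$

*Step 4: hole filling.* By (11) and (12), for every integer $l\ge1$ and $J\ge J_0$,
$$S_{J+l}\le S_{J+1}\le C+8C\,(S_{J-3}-S_{J+l})+C2^{-l}S_{J+l}.$$
Choose $l$ with $C2^{-l}\le1/2$. Rearranging gives
$$S_{J+l}\le\gamma\,S_{J-3}+1,\qquad\gamma=\frac{8C}{8C+1/2}<1 .$$
Iterate this inequality, starting from the second bound in (11), and insert the result in (12). For some $\eta'>0$,
$$[U_J]^2\lesssim1+2^{-\eta'(J-J_0)}\,t\log t,\qquad J\ge J_0 .$$
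Finally, take $2^J\asymp t^{1/4}$. Since $\|u\|_\infty\le g_02^J+\|U_J\|_\infty\lesssim2^J+[U_J]$, this proves (9). ∎

### Proof of Theorem 5.1(ii) and (iii)

For (iii), take $\theta=\sqrt t\cos4\pi x_1$ in (1). This gives $\mathcal E_t(P^\dagger)\ge\frac14\log t-C$. Condition (3) would force $\mathcal E_{2^j}(P^\dagger)=o(j)$, so it fails.

For (ii), the maximizer in (1) is unique and so inherits the symmetries of $P^\dagger$. Thus $b_t=b_t(P^\dagger)$ depends only on $x_1$, and lies in the space $V$ of even, $\frac12$-periodic functions in $H^s(\mathbb T)$. As $s>5/2$, this space embeds compactly in $C^2$.

For $h\in V$, put
$$\Psi(h)=\tfrac12\log(-h''(0))-\tfrac12\|h\|^2,$$
with $\Psi(h)=-\infty$ if $h''(0)\ge0$. The unique maximizer $h_*$ of $\Psi$ is a positive multiple of the Riesz representer of $h\mapsto-h''(0)$. Explicitly,
$$h_*(x)=c\sum_{j\ge1}j^2(1+16\pi^2j^2)^{-s}\cos4\pi jx,\qquad c>0 .$$
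All coefficients are positive, so $h_*$ has global maxima only at $0$ and $\frac12$, and both are nondegenerate. Taking $\theta=\sqrt t\,h_*$ in (1) and using Laplace's method,
$$\mathcal E_t(P^\dagger)\ge\tfrac14\log t-\tfrac12\log8\pi+\Psi(h_*)+o(1).\tag{13}$$

Since $b_t'(0)=0$, we have $b_t(x)\ge b_t(0)-C\|b_t\|x^2$. For $t\ge1$ this gives
$$\mathcal E_t(P^\dagger)\le\tfrac14\log t+\tfrac12\log(1+\|b_t\|)-\tfrac12\|b_t\|^2+C .$$
Comparison with (13) shows that $b_t$ stays bounded as $t\to\infty$.

Let $b$ be a weak limit along a sequence $t\to\infty$, so that the convergence also holds in $C^2$. Fix $a>\max\{-b''(0),0\}$. For large $t$ in this sequence, $b_t(x)\ge b_t(0)-ax^2/2$ on a fixed neighborhood of $0$, and likewise near $\frac12$. Therefore
$$\mathcal E_t(P^\dagger)\le\tfrac14\log t-\tfrac12\log8\pi+\tfrac12\log a-\tfrac12\|b\|^2+o(1).$$
Comparing with (13) and letting $a$ decrease gives $\Psi(b)\ge\Psi(h_*)$. Hence $b=h_*$.

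It follows that $\langle b_n,g\rangle\to c_s:=\langle h_*,g\rangle>0$, and Theorem 4.2 gives the result. ∎

## Appendix B: Technical results about Sobolev spaces

**Lemma B.1.** *Let $s>d/2$, and let $f,\tilde f,g\in H^s(\mathbb T^d)$ satisfy $0\le f\le\tilde f$ and $g\ge0$. If $\tilde f$ and $g$ have disjoint supports, then $|[f,g]|\le C_{s,d}\,[\tilde f]\,[g]$.*

*Proof.* If $s$ is an integer, $(1-\Delta)^s$ is local. Hence
$$|[f,g]|=\lambda f\cdot\lambda g\le\lambda\tilde f\cdot\lambda g=-\operatorname{Cov}_\lambda(\tilde f,g)\le[\tilde f][g].$$
Otherwise, let $N(x)=\sum_{m\in\mathbb Z^d}|x+m|^{-d-2s}$. Off the diagonal, the kernel of $(1-\Delta)^s$ is $O(N)$, and the kernel of $(-\Delta)^s$ is a nonzero constant multiple of $N$. Since also $N\gtrsim1$,
$$|[f,g]|\lesssim\iint N(x-y)\tilde f(x)g(y)\,dx\,dy\asymp\big|\langle(-\Delta)^s\tilde f,g\rangle_{L^2}\big|\le[\tilde f][g].\qquad∎$$

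For $s=2$, the next lemma is Maz'ya's truncation inequality. We include a proof for the range needed above, without claiming that the fractional version is new.

**Lemma B.2 (Smooth truncation of nonnegative functions).** *Let $d/2<s<5/2$. Let $f$ be smooth on $[0,\infty)$, with $f(0)=0$ and $|f^{(l)}(y)|\le C_ly^{1-l}$ for $l\ge1$ and $y>0$. Then*
$$\|f(u)\|_{H^s}\le C\|u\|_{H^s}\qquad\text{for all }0\le u\in H^s(\mathbb T^d),$$
*where $C$ depends only on $s$, $d$ and the $C_l$.*

*Proof.* Since $(1+|j|^2)^s\asymp\sum_i(1+j_i^2)^s$, Fubini's theorem reduces the claim to $d=1$. Extend $u$ periodically to $\mathbb R$.

Below, $I,J,W$ denote dyadic subintervals of $[0,1)$, and $KI$ is the concentric dilate of $I$ by a factor $K$. Let $E(h,KI)$ be the error of best uniform approximation of $h$ on $KI$ by polynomials of degree at most two. We use two standard facts.

- For $1/2<s<3$ and fixed $K\ge3$,
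$$\|h\|_{H^s}^2\asymp\|h\|_\infty^2+\sum_I|I|^{1-2s}E(h,KI)^2.\tag{14}$$
For $h\in H^s(\mathbb R)$, the right side is $O(\|h\|_{H^s(\mathbb R)}^2)$. These are dyadic forms of the characterization by oscillations [30, Section 3.5].
- Moser's inequality [25, Section 5.3]: if $F$ is smooth, $F(0)=0$ and $0\le w\le1$, then $\|F(w)\|_{H^s(\mathbb R)}\le C\|w\|_{H^s(\mathbb R)}$. The constant depends on $s$ and finitely many derivatives of $F$ on $[0,1]$.

Let $o_I=\max_{9I}u-\min_{9I}u$, with extrema taken over the closure. Call $I$ *flat* if $o_I\le\min_{9I}u$. We first prove
$$\sum_{I\text{ not flat}}|I|^{1-2s}o_I^2\lesssim\|u\|_{H^s}^2.\tag{15}$$

*Step 1: nonnegativity controls the slope.* Put $e_I=E(u,72I)$. Let $q_I$ be the best approximating polynomial, $c_I$ its coefficient of $x^2$, and $x_I$ the center of $I$. The affine function $\ell=q_I-c_I(x-x_I)^2$ satisfies
$$|u-\ell|\le\delta_I:=e_I+36^2|c_I||I|^2\quad\text{on }72I .$$
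Suppose $I$ is not flat. Then $\max_{9I}u\le2o_I$, so $\ell(x_I)\le2o_I+\delta_I$. Since $u\ge0$, we also have $\ell\ge-\delta_I$ at both ends of $72I$. Hence $36|\ell'||I|\le2o_I+2\delta_I$. Combined with $o_I\le9|\ell'||I|+2\delta_I$, this gives $o_I\le5\delta_I$. Thus
$$\max_{9I}u\le2o_I\lesssim e_I+|c_I||I|^2.\tag{16}$$
By (14), it remains to bound $\sum|I|^{5-2s}c_I^2$ over the non-flat intervals with $c_I\ne0$.

*Step 2: a stopping interval.* If $J$ is the parent of $J'$, then $|q_J-q_{J'}|\le2e_J$ on $72J'$. Therefore
$$|c_J-c_{J'}|\lesssim\frac{e_J}{|J|^2},\qquad|q_J(x)-q_{J'}(x)|\lesssim e_J\Big(1+\frac{|x-x_J|}{|J|}\Big)^2.\tag{17}$$
The second difference of $u$ with step one vanishes, so $|c_{[0,1)}|\le2e_{[0,1)}$. Hence $|c_I|\lesssim\sum_{J\supseteq I}e_J/|J|^2$.

Fix $\epsilon>0$ with $2\epsilon<5-2s$. If $\tau>0$ is small enough in terms of $\epsilon$, the last bound shows that some $J\supseteq I$ satisfies
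$$\frac{e_J}{|J|^2}\ge\tau\,|c_I|\Big(\frac{|I|}{|J|}\Big)^{\epsilon}.\tag{18}$$
Let $J(I)$ be the smallest such interval.

*Step 3: counting.* Fix $J$, a dyadic length $\rho\le|J|$ and a dyadic number $\gamma$. We claim that only $O(1)$ non-flat intervals $I$ satisfy
$$J(I)=J,\qquad|I|=\rho,\qquad\gamma\le|c_I|<2\gamma .$$
This is clear if $\rho=|J|$. Otherwise, let $I$ be one of them, and let $x\in J$ with $r=|x-x_I|\ge\rho$. Choose $I'$ with $I\subseteq I'\subsetneq J$ and $r/2\le|I'|\le r$. Then $x\in72I'$, and (18) fails at every interval from $I$ to $I'$. Telescoping with (17) gives
$$|u(x)-q_I(x)|\le Cr^2\sum_{I\subseteq I''\subseteq I'}\frac{e_{I''}}{|I''|^2}\le C_\epsilon\tau|c_I|r^2\le\tfrac12|c_I|r^2,$$
provided $\tau$ was chosen small enough.

Since (18) fails at $I$ itself, (16) shows that $u$ and $q_I$ are $O(\gamma\rho^2)$ on $I$. Hence $q_I(x)=c_Ir^2+O(\gamma\rho r)$, and
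$$u(x)=|u(x)|\ge\gamma\big(\tfrac12r^2-C\rho r\big).$$
At the center of any other interval in the same class, $u=O(\gamma\rho^2)$. That center therefore lies within $O(\rho)$ of $x_I$, which proves the claim.

By (18), $\gamma\lesssim e_J|J|^{-2}(|J|/\rho)^\epsilon$. Summing over $\gamma$ and then over $\rho$,
$$\sum_{I\text{ not flat}}|I|^{5-2s}c_I^2\lesssim\sum_J\frac{e_J^2}{|J|^4}\sum_{\rho\le|J|}\rho^{5-2s}\Big(\frac{|J|}{\rho}\Big)^{2\epsilon}\lesssim\sum_J|J|^{1-2s}e_J^2 .$$
With (14) and (16), this proves (15).

*Step 4: conclusion.* We estimate (14) for $f(u)$ with $K=3$. Since $f$ is Lipschitz, $\|f(u)\|_\infty\lesssim\|u\|_\infty$ and $E(f(u),3I)\lesssim o_I$. So (15) handles the non-flat intervals.

Every flat interval lies in a maximal flat interval $W$. Put $m=\min_{9W}u$. If $m=0$, then $u$ vanishes on $9W$ and there is nothing to estimate. Otherwise, $w=(u-m)/m$ takes values in $[0,1]$ on $9W$. The function $F(y)=(f(m+my)-f(m))/m$ has derivatives bounded on $[0,1]$ independently of $m$.

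Rescale $W$ to unit length, and multiply $w$ by a cutoff equal to one on $3W$ and supported in $4W$. Moser's inequality then gives
$$\sum_{I\subseteq W}|I|^{1-2s}E(f(u),3I)^2\lesssim|W|^{1-2s}o_W^2+|u|_{s,5W}^2,$$
where $|u|_{s,5W}$ is the Sobolev–Slobodeckij seminorm of order $s$ on $5W$.

Unless $W=[0,1)$, its parent is not flat and has oscillation at least $o_W$. By (15), the first terms therefore sum to $O(\|u\|_{H^s}^2)$.

For the second terms, suppose that $5W$ meets $5W'$ and $|W'|\le|W|/8$. Then the ninefold dilate of the parent of $W'$ lies in $9W$. That parent would be flat, contradicting the maximality of $W'$. Hence the intervals $5W$ have bounded overlap, and the seminorms also sum to $O(\|u\|_{H^s}^2)$. ∎
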